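# Sharp Fault Isolatability Conditions for Uncertain Nonlinear Parabolic PDE Systems with Noisy Distributed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies fault detection and isolation (FDI) for one-dimensional semilinear parabolic partial differential equations (PDEs) with dissipative boundary conditions. Each fault class is described by a pointwise band on the unknown dynamics, and the distributed state is measured with bounded noise. Two dead-zone estimators per class are designed without model reduction. Under a separation hypothesis, a condition on two obstacle problems is shown to be necessary and sufficient for guaranteed isolation. The estimators then approach, as their gain grows, the least worst-case isolation time of any scheme with the same information. The hypothesis holds for one-sided fault mismatches. For small noise it also holds for uniformly continuous mismatches of arbitrary sign, if the band has positive width and an end-point condition is met. Without the hypothesis, for bands that are nonincreasing in the state, the estimators lose at most a factor 3/2 in noise level, and this factor is attained. An exact isolation threshold is computed for a localized fault in a rod.

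**Index Terms—** Partial differential equations, fault detection and isolation, isolatability, obstacle problem, distributed parameter systems.

## I. Introduction

Many thermal and chemical processes are distributed parameter systems (DPSs) governed by parabolic PDEs. Their safe operation calls for fault detection (FD), which reveals that the dynamics have changed, and fault isolation (FI), which determines the type of change. Both are difficult when the nonlinear dynamics are uncertain, because a fault can imitate the uncertainty.

For linear DPSs, adaptive thresholds for FD were developed in [2], filter-based FI in [3], and geometric solvability conditions for FI in [4]. Actuator faults in nonlinear transport-reaction processes were isolated through a reduced model in [5].

The closest work is that of Zhang, Yuan, Zeng and Wang [1]. They learn the slow Galerkin dynamics of each fault class and allow the occurring fault to deviate from the trained one. Their isolatability result [1, Th. 3] excludes a class when the fault mismatch in some slow mode is large enough for long enough. This condition is only sufficient, is proved for the truncated system, and assumes exact measurements. It therefore does not determine which faults of the PDE can be isolated, or how soon.

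For discrete-time finite-dimensional systems, such questions have been treated by model invalidation [6], [7], which solves a feasibility problem, typically mixed-integer, over the observation window. Interval observers and measurement-refined envelopes [8], [9] are recursive and raise no false alarms, but are conservative in general. We know of no earlier result showing that a recursive scheme attains the optimal isolation time for an uncertain nonlinear PDE.

In this paper, we obtain such a result for dissipative boundary conditions, pointwise uncertainty bands, and distributed measurements with error at most $\nu$. The contributions are:

(i) Under a separation hypothesis, we give a necessary and sufficient isolatability condition for the PDE itself. The proposed estimators attain the optimal worst-case isolation time in the high-gain limit (Theorem 2).

(ii) Without that hypothesis, for bands nonincreasing in the state, the estimators with large gain achieve at noise level $\nu$ whatever any scheme can guarantee at level $3\nu/2$. The factor is sharp for these estimators. A version for general Lipschitz bands is also proved (Theorem 3).

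(iii) We derive a dwell-time condition with the best constant (Corollary 1). In the setting of [1], the same design strictly shortens the dwell time of [1, Th. 3] at every gain (Proposition 2).

Section II formulates the problem, and Section III constructs the bands. Sections IV and V treat FD and FI. Section VI presents a case study, and Section VII gives conclusions.

**Notation.** We write $r_+=\max\{r,0\}$, $\Omega=[z_1,z_2]$ and $Q_T=\Omega\times[t_s,T]$, where $t_s$ is the time at which an estimator is started. The norm $\|\cdot\|_T$ is the supremum over $\Omega\times(t_s,T]$. Relations involving forcing terms or initial values hold almost everywhere.

## II. Preliminaries and Problem Formulation

### A. Comparison Principle

Let
$$L=\partial_t-a_1\partial_z-a_2\partial_z^2,\qquad (Bw)_i=(m_iw+n_i\partial_nw)|_{z=z_i},\quad i=1,2,$$
where $a_2>0$ and $\partial_n$ is the outward derivative. The boundary conditions are *dissipative*: $m_i,n_i\ge0$ and $m_i+n_i>0$. An end with $m_i=0$ is a *Neumann end*.

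A function is *regular* if it is the sum of a $C^2(Q_T)$ function and a weak solution of $Lw=h$, $Bw=0$, with $h$ and the initial value bounded and measurable. Regular functions are bounded, continuous for $t>t_s$, and continuous in time with values in $L^2$. For a constant $d\in\mathbb R^2$, we use two standard consequences of linear parabolic theory [10].

**(F1)** Let $H(z,t,w)$ be measurable, uniformly Lipschitz in $w$, and bounded at $w=0$. Then $Lw=H(z,t,w)$, $Bw=d$ has a unique regular solution for each bounded initial value.

**(F2)** Let $w_j$ be regular with $Bw_j=d$, and let their initial values and the $Lw_j$ be uniformly bounded. Then a subsequence converges boundedly and pointwise for $t>t_s$ to a regular $w$ with $Bw=d$, and $Lw_j\to Lw$ weakly-\*.

The first follows by Picard iteration. The second follows by taking weak-\* limits of the data in the heat-kernel representation.

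**Lemma 1.** *Let $w$ be regular with $Bw\le0$ and $w(\cdot,t_s)\le0$. If $Lw\le Cw$ on $\{w>0\}$ for a constant $C$, then $w\le0$.*

*Proof.* Test the equation with $w_+$. The boundary term $a_2w_+\partial_nw$ vanishes if $n_i=0$ and is nonpositive otherwise. Young's inequality gives
$$\tfrac12\tfrac{d}{dt}\|w_+\|_{L^2}^2\le\big(C+\tfrac{a_1^2}{4a_2}\big)\|w_+\|_{L^2}^2,$$
and Gronwall's inequality gives $w_+=0$. ∎

### B. Problem Formulation

The monitored system is
$$Lx=F:=f(z,x,u)+\mathbf 1_{\{t\ge t_0\}}\phi(z,t,x,u),\qquad Bx=d. \tag{1}$$
The input $u(t)$ is known. The dynamics $f$, the fault $\phi$ and its onset $t_0$ are unknown. The state $x$ is regular on bounded time intervals. The measurement is an *admissible record*, that is, a Borel function $y$ with $|y-x|\le\nu$, where $\nu>0$ is known.

Normal operation ($k=0$) and the fault classes $k=1,\dots,N$ are described by known bands $[g_k^-(z,t,v),g_k^+(z,t,v)]$. We usually omit $k$, $z$ and $t$.

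**Assumption 1.** The functions $g^\pm$ are measurable, bounded at $v=0$, and $K$-Lipschitz in $v$, and $0\le g^+-g^-\le\Delta$.

This assumption is in force throughout. Fix $\Lambda\in[0,K]$ such that
$$g^\pm(v+r)\le g^\pm(v)+\Lambda r\qquad(r\ge0). \tag{2}$$
One may take $\Lambda=0$ when the bands are nonincreasing in $v$.

For $\kappa\ge0$, let $\mathcal C_k^\kappa(T)$ be the set of regular $v$ on $Q_T$, with arbitrary initial value, such that
$$Bv=d,\qquad g_k^-(v)-\kappa\le Lv\le g_k^+(v)+\kappa .$$
The trajectories of class $k$ are the members of $\mathcal C_k(T):=\mathcal C_k^0(T)$.

The next lemma produces a trajectory from two one-sided inequalities. It is a semilinear form of a familiar consequence of the Lewy–Stampacchia inequality for two obstacles [11], [12].

**Lemma 2.** *Let $p\le q$ be regular, with $Bp\le d\le Bq$, $Lp\le g^+(p)+\kappa$ and $Lq\ge g^-(q)-\kappa$. For every $\epsilon>0$ there is $v\in\mathcal C_k^\kappa(T)$ with $p\le v\le q+\epsilon$.*

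*Proof.* By (2), $q_\epsilon=q+\epsilon e^{\Lambda(t-T)}$ satisfies the hypotheses on $q$. Moreover, $q_\epsilon-p$ has a positive lower bound. Let $\theta(v)$ be the projection of $(v-p)/(q_\epsilon-p)$ onto $[0,1]$. By (F1) we can solve
$$Lv=(1-\theta(v))(g^+(v)+\kappa)+\theta(v)(g^-(v)-\kappa),\qquad Bv=d,$$
with $v(\cdot,t_s)=p(\cdot,t_s)$. Then $v\in\mathcal C_k^\kappa(T)$.

On $\{p>v\}$ we have $\theta=0$, so $L(p-v)\le\Lambda(p-v)$. On $\{v>q_\epsilon\}$ we have $\theta=1$, so $L(v-q_\epsilon)\le\Lambda(v-q_\epsilon)$. Lemma 1 gives $p\le v\le q_\epsilon$. ∎

## III. Identification of System Uncertain Dynamics

Let $\eta^k=f+\phi^k$ be the dynamics under the $k$-th trained fault, with $\phi^0=0$. Suppose that a learned model satisfies $|\hat\eta^k-\eta^k|\le\xi$, and that class $k$ allows the mismatch $|\phi-\phi^k|\le\bar\rho^k$. Both bounds may be functions. The associated band is
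$$g_k^\pm=\hat\eta^k\pm(\xi+\bar\rho^k). \tag{3}$$
This is the pointwise counterpart of the modal bounds in [1].

Any identifier with a valid error bound can be used. For completeness, we give a weak-form version of Lipschitz set-membership identification [13], [7]. Let $(y^\circ,u^\circ)$ be a training record of fault $k$. Choose finitely many smooth $\psi_j\ge0$ of unit integral, compactly supported inside the training domain. With $L^*$ the formal adjoint of $L$, put
$$c_j=\iint y^\circ L^*\psi_j,$$
$$r_j(z,v,u)=\nu\|L^*\psi_j\|_{L^1}+K_0\iint\psi_j\big(|z-z'|+|v-y^\circ|+\nu+|u-u^\circ|\big)\,dz'dt'.$$

**Proposition 1.** *If $\eta^k$ is $K_0$-Lipschitz in each of $z,v,u$, then $\max_j(c_j-r_j)\le\eta^k\le\min_j(c_j+r_j)$.*

*Proof.* The training state $x^\circ$ satisfies $\iint x^\circ L^*\psi_j=\iint\psi_j\,\eta^k(z',x^\circ,u^\circ)$. The left side differs from $c_j$ by at most the first term of $r_j$. The right side differs from $\eta^k(z,v,u)$ by at most the second. ∎

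The midpoint and half-width of this enclosure serve as $\hat\eta^k$ and $\xi$, also away from the training orbit. If states and inputs have a known bounded range, freezing the bands for $v$ outside that range keeps their width bounded.

## IV. Fault Detection Scheme

Detection uses $k=0$ and $t_s=0$. The results of this section are stated for any $k$ and $t_s$, since they are also needed for isolation.

### A. FD Estimator Design and Decision Making

For a gain $b>\Lambda$, define
$$\begin{aligned}
L\bar x&=g_k^+(\bar x)-b(\bar x-y-\nu)_+,& \bar x(\cdot,t_s)&=y(\cdot,t_s)+\nu,\\
L\underline x&=g_k^-(\underline x)+b(y-\nu-\underline x)_+,& \underline x(\cdot,t_s)&=y(\cdot,t_s)-\nu,
\end{aligned} \tag{4}$$
with $B\bar x=B\underline x=d$. This is an interval observer. Its one-sided correction plays the role of the reset in Page's cumulative sum test [14]. The $k$-th pair *alarms* at a time $t>t_s$ if, for some $z$,
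$$y(z,t)-\bar x(z,t)>\nu\quad\text{or}\quad\underline x(z,t)-y(z,t)>\nu .$$

**Fault detection decision making:** A fault is declared when the pair with $k=0$ alarms. The time of this declaration is denoted by $t_d$.

**Lemma 3.** *Let $v$ be regular with $Bv=d$ and $|v-y|\le\nu$. If $Lv\le g^+(v)$, then $y-\bar x\le\nu$. If $Lv\ge g^-(v)$, then $\underline x-y\le\nu$. In particular, a record within $\nu$ of a member of $\mathcal C_k(T)$ causes no alarm up to $T$.*

*Proof.* On $\{v>\bar x\}$ the correction in (4) vanishes, so $L(v-\bar x)\le\Lambda(v-\bar x)$. Lemma 1 gives $\bar x\ge v\ge y-\nu$. The second assertion is symmetric. ∎

### B. Detectability Condition

Put $G^\pm(r)=g_k^\pm(x+r)-F$. Consider the obstacle problems
$$\begin{aligned}
E^+&\le2\nu,& LE^+&\le G^+(E^+),&&\text{with equality on }\{E^+<2\nu\},\\
E^-&\ge-2\nu,& LE^-&\ge G^-(E^-),&&\text{with equality on }\{E^->-2\nu\},
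\end{aligned} \tag{5}$$
with $BE^\pm=0$ and $E^\pm(\cdot,t_s)=\pm2\nu$. Let $M$ bound $|G^\pm(r)|$ on $Q_T$ for $|r|\le2\nu$, and set $\varepsilon_b=M/(b-\Lambda)$. We solve (5) by the classical penalty method [15].

**Lemma 4.** *The problems (5) have unique regular solutions. The solution of*
$$Le_b=G^+(e_b)-b(e_b-2\nu)_+,\qquad Be_b=0,\qquad e_b(\cdot,t_s)=2\nu$$
*satisfies $e_b\le E^++\varepsilon_be^{\Lambda(t-t_s)}$. The symmetric estimate holds for $E^-$.*

*Proof.* On $\{e_b>2\nu+\varepsilon_b\}$ we have $Le_b\le M-(b-\Lambda)(e_b-2\nu)\le0$. Hence $e_b\le2\nu+\varepsilon_b$ by Lemma 1.

It follows from this and (2) that $w=e_b-\varepsilon_be^{\Lambda(t-t_s)}$ satisfies $w\le2\nu$, $Bw\le0$ and $Lw\le G^+(w)$. For any gain $b'$, the penalty in the equation of $e_{b'}$ vanishes on $\{w>e_{b'}\}$. Lemma 1 therefore gives
$$e_b\le e_{b'}+\varepsilon_be^{\Lambda(t-t_s)} .$$
Exchanging $b$ and $b'$ shows that $e_b$ converges uniformly as $b\to\infty$. Its limit $E^+\le2\nu$ satisfies the stated estimate.

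The penalties are at most $b\varepsilon_b$, which stays bounded. By (F2), $E^+$ is regular and $LE^+\le G^+(E^+)$. On each set $\{E^+\le2\nu-1/j\}$ the penalty eventually vanishes, which gives equality there.

If $E$ and $E'$ are two solutions, then $E'<2\nu$ on $\{E>E'\}$. Hence $L(E-E')\le\Lambda(E-E')$ there, and Lemma 1 gives uniqueness. The argument for $E^-$ is symmetric. ∎

Define the index
$$J_k(T)=\sup_{\Omega\times(t_s,T]}\max\{-E^+,E^-\}. \tag{6}$$
It is nondecreasing in $T$ and does not depend on the noise realization.

**Theorem 1.** *If $J_k(T)>2\nu+\varepsilon_be^{\Lambda(T-t_s)}$, then the $k$-th pair (4) alarms by time $T$ for every admissible record. For $k=0$, the fault is thus detected by time $T$.*

*Proof.* Let $w=\bar x-x$. Since $y\le x+\nu$, we have $w(\cdot,t_s)\le2\nu$ and $Lw\le G^+(w)-b(w-2\nu)_+$. Lemmas 1 and 4 give
$$w\le e_b\le E^++\varepsilon_be^{\Lambda(T-t_s)} .$$
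If $-E^+$ exceeds the stated level at some point, then $\bar x<x-2\nu\le y-\nu$ there. The case of $E^-$ is symmetric. ∎

## V. Fault Isolation Scheme

### A. FI Estimator Design and Decision Making

At $t_s=t_d$, which we now regard as given, a pair (4) is started for each $k=1,\dots,N$.

**Fault isolation decision making:** Class $k$ is excluded when its pair alarms. The fault is assigned to class $l$ when all other classes have been excluded and $l$ has not.

To compare this rule with all others, call any map from records on $Q_T$ to "exclude $k$" or "retain $k$" a *test*. A test is *sound* if it retains $k$ whenever the record is within $\nu$ of a member of $\mathcal C_k(T)$. Our rule is sound by Lemma 3.

Class $k$ is *excludable by time $T$* if some sound test excludes it for every admissible record of $x$. Put
$$D_k^\kappa(T)=\inf_{v\in\mathcal C_k^\kappa(T)}\|v-x\|_T,\qquad D_k=D_k^0 .$$
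The following is the usual indistinguishability argument of set-membership diagnosis.

**Lemma 5.** *Class $k$ is excludable by time $T$ if and only if $D_k(T)>2\nu$.*

*Proof.* If $D_k(T)>2\nu$, use the test that excludes $k$ exactly when no member of $\mathcal C_k(T)$ is within $\nu$ of the record.

Conversely, (F2) applied to a minimizing sequence shows that the infimum is attained at some $v\in\mathcal C_k(T)$. If $D_k(T)\le2\nu$, the record $(x+v)/2$ is admissible, and every sound test retains $k$ on it. ∎

**Remark 1.** Optimality below refers to schemes that know the bands and the record from $t_s$ on. A class contains every forcing inside its band, including time-varying ones. Further prior information on the faults would define a different problem.

### B. Isolatability Condition

Define the margins
$$\omega^+=g_k^+(x)-F,\qquad\omega^-=F-g_k^-(x).$$
A negative margin means that the actual forcing lies outside the band. The next hypothesis keeps violations of the two edges of the band apart.

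**Assumption 2 (separation).** There is $\sigma\in C^2(Q_T;[-4,4])$ with $\sigma_z=0$ at both ends, and with $\sigma\equiv4$ or $\sigma\equiv-4$ along each non-Neumann end, such that
$$\omega^+\ge2\nu(K+C_\sigma)\ \text{ on }\{\sigma<4\},\qquad\omega^-\ge2\nu(K+C_\sigma)\ \text{ on }\{\sigma>-4\},$$
where $C_\sigma=2\|L\sigma\|_T+3a_2\|\sigma_z\|_T^2$.

**Lemma 6.** *Assumption 2 holds in each of the following cases.*

*(a) One-sided mismatch: one of the margins is at least $2K\nu$ throughout $Q_T$.*

*(b) Small noise: the margins are uniformly continuous; $\omega^++\omega^-\ge3\kappa$ for some $\kappa>0$; along each non-Neumann end one margin stays at least $2\kappa$; and $\nu\le\nu_0$. Here $\nu_0>0$ depends on the margins, $\kappa$, $K$, $L$ and $\Omega$. If the conditions on the margins hold on $\Omega\times[t_s,\infty)$, then $\nu_0$ is independent of $T$.*

*Proof.* For (a), take $\sigma\equiv4$ or $\sigma\equiv-4$.

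For (b), let $V^+$ consist of $\{\omega^+\le\kappa\}$ and the non-Neumann ends along which $\omega^-\ge2\kappa$. Let $V^-$ consist of $\{\omega^-\le\kappa\}$ and the remaining non-Neumann ends. We have $\omega^-\ge2\kappa$ on $V^+$, and $\omega^+\ge2\kappa$ on those remaining ends. By uniform continuity, $V^+$ and $V^-$ are at distance at least some $\ell>0$.

Take the function equal to $4$ within distance $\ell/2$ of $V^+$ and to $-4$ elsewhere. Extend it by even reflection across the sides of the domain, and convolve it with a radial mollifier of radius $\ell/3$. The result $\sigma$ equals $\pm4$ on $V^\pm$ and has $\sigma_z=0$ at the ends. Its derivatives are bounded in terms of $\ell$. Assumption 2 holds once $2\nu(K+C_\sigma)\le\kappa$. ∎

For the band (3), case (a) applies whenever $\phi-\phi^k$ has one sign and $\bar\rho^k\ge2K\nu$. Case (b) permits any number of sign changes in space and time.

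**Theorem 2.** *Consider the system (1) and the estimators (4) under Assumptions 1 and 2. The following are equivalent:*

*(i) class $k$ is excludable by time $T$;*

*(ii) $J_k(T)>2\nu$;*

*(iii) for all sufficiently large $b$, the $k$-th pair alarms by time $T$ for every admissible record.*

*In that case, any $b>\Lambda+Me^{\Lambda(T-t_s)}/(J_k(T)-2\nu)$ suffices.*

*Suppose further that $x$ belongs to class $l$ and that Assumption 2 holds for all $k\ne l$ and all $T$. Put*
$$T^*=\max_{k\ne l}\,\inf\{T:J_k(T)>2\nu\},\qquad\inf\emptyset=\infty .$$
*Then $l$ is never excluded, and the worst-case isolation time of the estimators tends to $T^*$ as $b\to\infty$. No sound scheme guarantees isolation before $T^*$.*

*Proof.* Theorem 1 gives (ii)⇒(iii) with the stated gain, and Lemma 3 gives (iii)⇒(i). To prove (i)⇒(ii), assume $J_k(T)\le2\nu$, so that $|E^\pm|\le2\nu$. We show that $D_k(T)\le2\nu$.

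Lemma 2 cannot be applied to $x+E^+$ and $x+E^-$, because they start in the wrong order. We will modify them away from the violations so as to reverse this order.

Let $\chi(r)=(15r-10r^3+3r^5)/8$ for $|r|\le1$, and $\chi(r)=\operatorname{sign}r$ otherwise. This function is odd, nondecreasing and $C^2$, with $|\chi'|\le2$ and $|\chi''|\le3$. Define
$$s=2\nu\chi(\sigma),\qquad\Phi=2\nu\big(\chi(\sigma)+\chi(3-\sigma)-1\big).$$
Both take values in $[-2\nu,2\nu]$. Moreover, $\Phi=2\nu$ where $1\le\sigma\le2$, and $\Phi=-2\nu$ where $\sigma=\pm4$.

We have $L\chi(\sigma)=\chi'(\sigma)L\sigma-a_2\chi''(\sigma)\sigma_z^2$, and the two terms of $\Phi$ vary on disjoint ranges of $\sigma$. Hence $|Ls|,|L\Phi|\le2\nu C_\sigma$. Assumption 2 then gives
$$\max\{Ls,L\Phi\}\le G^+(r)\quad\text{on }\{\sigma<4\},\ \text{for all }|r|\le2\nu. \tag{7}$$

*Step 1: $E^+$ touches its obstacle on $\{1\le\sigma\le2\}$.* On $\{\Phi>E^+\}$ we have $E^+<2\nu$, so $LE^+=G^+(E^+)$. On this set we also have $\Phi>-2\nu$, so $\sigma<4$. Thus (7) gives $L(\Phi-E^+)\le0$ there.

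The end conditions on $\sigma$ give $B\Phi\le0$, and $\Phi\le E^+$ initially. By Lemma 1, $\Phi\le E^+$. Consequently
$$E^+=2\nu=s\quad\text{on }\{1\le\sigma\le2\}. \tag{8}$$

*Step 2: gluing.* By (8), we may define $p=E^+$ on $\{\sigma>1\}$ and $p=s$ on $\{\sigma<2\}$.

To check regularity, write $p=\theta E^++(1-\theta)s$, where $\theta$ is a smooth function of $\sigma$ equal to $0$ for $\sigma\le1$ and to $1$ for $\sigma\ge2$. The second summand is $C^2$. The first has zero boundary data, because $\theta_z=0$ at the ends. Its forcing is
$$\theta LE^++E^+L\theta-2a_2\theta_zE^+_z,$$
which is bounded because the last term vanishes by (8).

We have $(Bp)_i=0$ at a Neumann end and at an end with $\sigma\equiv4$. At an end with $\sigma\equiv-4$, $(Bp)_i=-2\nu m_i$. Using (5) on $\{\sigma>1\}$ and (7) on $\{\sigma<2\}$, we obtain
$$-2\nu\le p\le s,\qquad Bp\le0,\qquad Lp\le G^+(p).$$

*Step 3: insertion.* Repeat Steps 1 and 2 with $-E^-$, $-\sigma$ and $r\mapsto-G^-(-r)$ in place of $E^+$, $\sigma$ and $G^+$, and change the sign of the result. Since $\chi$ is odd, this gives a regular $q$ with
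$$s\le q\le2\nu,\qquad Bq\ge0,\qquad Lq\ge G^-(q).$$
Now $x+p\le x+q$. For each $\epsilon>0$, Lemma 2 provides $v\in\mathcal C_k(T)$ with $\|v-x\|_T\le2\nu+\epsilon$. Hence $D_k(T)\le2\nu$, and (i) fails by Lemma 5.

Finally, class $l$ is retained by Lemma 3. For $T>T^*$, (iii) holds for every $k\ne l$. For $T<T^*$, (i) fails for some $k\ne l$. ∎

**Remark 2.** With $k=0$ and $t_s=0$, the same equivalence gives a necessary and sufficient detectability condition whenever Assumption 2 holds.

The next result bounds the loss when Assumption 2 is dropped. It covers every bounded measurable mismatch and every noise level.

**Theorem 3.** *Under Assumption 1, let $\delta_b=(\Delta+2\Lambda\nu)/(b-\Lambda)$ and $c=\nu+\delta_b/2$. The $k$-th pair alarms by time $T$ for every admissible record if*
$$D_k(T)>2\nu+ce^{\Lambda(T-t_s)}\qquad\text{or}\qquad D_k^{\Lambda c}(T)>2\nu+c. \tag{9}$$
*In particular, let $\Lambda=0$. If class $k$ is excludable by time $T$ at noise level $3\nu/2$, then (4) with large $b$ excludes it by time $T$ at noise level $\nu$. This statement is false for every factor smaller than $3/2$.*

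*Proof.* Let $w=\bar x-\underline x-2\nu$. The two corrections in (4) sum to at least $bw$. On $\{w>\delta_b\}$,
$$Lw\le\Delta+\Lambda(w+2\nu)-bw\le0 .$$
Lemma 1 gives $\bar x-\underline x\le2c$.

Suppose that some admissible record causes no alarm up to $T$. Then $\bar x\ge x-2\nu$ and $\underline x\le x+2\nu$. Also, $L\bar x\le g^+(\bar x)$ and $L\underline x\ge g^-(\underline x)$. By (2), the pair
$$p=\bar x-ce^{\Lambda(t-t_s)},\qquad q=\underline x+ce^{\Lambda(t-t_s)}$$
satisfies Lemma 2 with $\kappa=0$. The pair $p=\bar x-c$, $q=\underline x+c$ satisfies it with $\kappa=\Lambda c$. Letting $\epsilon\to0$ shows that both inequalities in (9) fail.

If $\Lambda=0$ and $k$ is excludable at level $3\nu/2$, then $D_k(T)>3\nu$ by Lemma 5. Thus (9) holds for large $b$.

For sharpness, take $\Omega=[-\pi/2,\pi/2]$, $L=\partial_t-\partial_z^2$ and homogeneous Neumann conditions. Let the band be $[-6\nu,0]$ for $z>0$ and $[0,6\nu]$ for $z<0$. Put $\vartheta=\sin^3z$, so that $|\vartheta''|\le3$, and take $x=3\nu\vartheta$ and $y=2\nu\vartheta$. The $C^2$ functions
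$$v^+=\nu+2\nu\min\{\vartheta,0\},\qquad v^-=-\nu+2\nu\max\{\vartheta,0\}$$
satisfy the boundary conditions and lie within $\nu$ of $y$. Moreover, $Lv^+\le g^+$ and $Lv^-\ge g^-$. By Lemma 3, this record never causes an alarm, whatever the gain.

Now let $v\in\mathcal C_k(T)$ with $\|v-x\|_T\le3\nu$. Its odd part $v_o$ is at most $6\nu$, vanishes at $z=0$, and satisfies $Lv_o\le0$ for $z>0$. Comparison with the Dirichlet–Neumann heat equation on $(0,\pi/2)$ gives
$$v_o(\tfrac\pi2,T)\le\frac{24\nu}{\pi}\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2(T-t_s)}\le8\nu e^{-(T-t_s)} .$$
Since $x$ is odd and equals $3\nu$ at $\pi/2$, we get $D_k(T)\ge3\nu-8\nu e^{-(T-t_s)}$. By Lemma 5, the class is excludable in finite time at every noise level below $3\nu/2$. ∎

### C. Dwell Times and Point Sensors

For an interval $I\subset\Omega$, let $P_I$ solve $LP_I=1$ on $I\times(0,\infty)$ with zero initial and boundary values. Put $\Theta_I(\tau)=\max_zP_I(z,\tau)$.

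**Corollary 1.** *Suppose that one of the margins is at most $-(\mu+2K\nu)$ on $I\times[t_a,t_b]$, where $\mu>0$ and $t_a\ge t_s$. If*
$$\mu\,\Theta_I(t_b-t_a)>4\nu, \tag{10}$$
*then (4) with large $b$ excludes class $k$ by time $t_b$ for every admissible record. No sound scheme has this guarantee with a constant smaller than $4$.*

*Proof.* By symmetry, let the margin be $\omega^+$. If $J_k(t_b)\le2\nu$, then $|E^+|\le2\nu$, and so $LE^+\le-\mu$ on the rectangle. The maximum principle gives $E^+\le2\nu-\mu P_I(z,t-t_a)$ there, which contradicts (10). Hence Theorem 1 applies for large $b$.

For sharpness, let $t_a=t_s$, let $\bar I$ lie in the interior of $\Omega$, and suppose $\mu\Theta_I(t_b-t_a)<4\nu$. This inequality persists for a slightly larger open interval $I'\supset\bar I$. Choose $\zeta\in C_c^\infty(I';[0,1])$ equal to $1$ on $I$, and set $w=\zeta\,(2\nu-\mu P_{I'}(z,t-t_a))$. Then $|w|\le2\nu$, $Lw=-\mu$ on $I$, and $|Lw|\le C$ for some $C$.

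Take $F=\mu\mathbf 1_I$, with the band $\{0\}$ on $I$ and $[-C,C]$ elsewhere. Then $x+w\in\mathcal C_k(t_b)$, so $k$ is not excludable by time $t_b$. ∎

**Remark 3.** For the band (3), the margin hypothesis holds if $\phi-\phi^k$ has one sign on the rectangle and $|\phi-\phi^k|\ge\bar\rho^k+2\xi+2K\nu+\mu$ there. This is a local form of the magnitude condition in [1]. Since $\Theta_I(\tau)/\tau\to1$ as $\tau\to0$, the required dwell time is $(4\nu/\mu)(1+o(1))$ as $\nu\to0$.

The design also improves [1, Th. 3] under that theorem's own hypotheses. There a slow mode $X$ is measured exactly and obeys
$$\dot X=\hat g(t)+\varepsilon(t)-\rho(t),\qquad|\varepsilon|\le\xi .$$
Here $\hat g$ is the known output of the $k$-th model, and $\rho$ is the continuous fault mismatch. Class $k$ allows $|\rho|\le\bar\rho(t)\le\bar\rho_m$. The theorem assumes $|\rho|-\bar\rho\ge\mu_1>2\xi$ on $[t_a,t_b]$ and
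$$t_b-t_a\ge\lambda\Big(T_w+\frac1b\ln\frac{\mu_1+2\bar\rho_m+\xi}{\mu_1-2\xi}\Big)+\frac{1-\lambda}{b}\ln\frac{3\mu_1+4\bar\rho_m}{\mu_1-2\xi}, \tag{11}$$
where $T_w>0$ is the averaging window and $\lambda=(2\xi+2\bar\rho_m)/(\mu_1+2\bar\rho_m)\in(0,1)$.

**Proposition 2.** *In this setting, use (4) with $L=d/dt$, $y=X$, $\nu=0$ and $g^\pm=\hat g\pm(\xi+\bar\rho)$. This test is sound, and it excludes $k$ by time $t_b$ whenever*
$$t_b-t_a>\frac1b\ln\frac{\mu_1+2\bar\rho_m}{\mu_1-2\xi}. \tag{12}$$
*The right side of (12) is strictly smaller than that of (11).*

*Proof.* Soundness follows from scalar comparison, as in Lemma 3. As long as there is no alarm, $\underline x\le X\le\bar x$ and
$$\tfrac d{dt}(\bar x-\underline x)=2(\xi+\bar\rho)-b(\bar x-\underline x).$$
Hence $w=\bar x-X$ lies in $[0,2(\xi+\bar\rho_m)/b]$.

By continuity and symmetry, assume $\rho<0$ on $[t_a,t_b]$. Then $\dot w\le-(\mu_1-2\xi)-bw$ there, so
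$$bw(t_b)\le(\mu_1+2\bar\rho_m)e^{-b(t_b-t_a)}-(\mu_1-2\xi).$$
Under (12) the right side is negative, so an alarm has occurred. For the last claim, both logarithms in (11) are at least the one in (12), and $\lambda T_w>0$. ∎

In this noise-free scalar case, the test reduces to a pointwise adaptive threshold of the kind used in [16].

Finally, the distributed record can be generated from point sensors. Place sensors at both ends and in between, with gaps at most $h$, where $|a_1|h<2a_2$. Suppose their readings are continuous with error at most $\nu$. In each gap, let $y$ solve $Ly=0$ with the readings as Dirichlet data and $y(\cdot,0)=0$.

**Proposition 3.** *If $|F|\le F_m$ and $|x(\cdot,0)|\le X_0$, then, with $q_h=h^2/(8a_2-4|a_1|h)$,*
$$|y-x|\le\nu_h:=\nu+F_mq_h+2X_0e^{-t_s/(2q_h)}\qquad(t\ge t_s).$$
*Thus soundness and the sufficient conditions above hold for point sensors with $\nu_h$ in place of $\nu$.*

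*Proof.* On a gap $(\alpha,\beta)$, the function $q=(z-\alpha)(\beta-z)/(2a_2-|a_1|h)$ satisfies $0\le q\le q_h$ and $Lq\ge1$. Therefore
$$U=\nu+F_mq+X_0(1+q/q_h)e^{-t/(2q_h)}$$
satisfies $LU\ge F_m$. It dominates $|y-x|$ on the parabolic boundary, and hence everywhere by the maximum principle. ∎

## VI. Case Study

Consider a rod with $\Omega=[0,\pi]$, $L=\partial_t-\partial_z^2$ and Dirichlet ends, which is the geometry used in [1]. To obtain closed formulas, let class $k$ have the state-independent band $g_0(z,t)\pm\rho$, with a constant $\rho>0$. The actual forcing is
$$F=g_0+\gamma\mathbf 1_I,\qquad I=\{|z-\pi/2|<\ell/2\},\qquad\gamma>\rho .$$
Put $R=\gamma\ell/(2\rho)$ and $A=\gamma(\gamma-\rho)\ell^2$. Assume $R+2\sqrt{\nu/\rho}\le\pi/2$.

**Proposition 4.** *Class $k$ is excludable in finite time if and only if $A>32\rho\nu$. In that case, (4) with large $b$ excludes it by any time $T$ with*
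$$T-t_s>\frac{4\nu\gamma^2\ell^2}{\rho\,(A-32\rho\nu)} . \tag{13}$$

*Proof.* Let $W$ be the $C^1$ function that vanishes for $|z-\pi/2|\ge R$ and satisfies $W''=\rho-\gamma\mathbf 1_I$ inside. It exists because $2\rho R=\gamma\ell$, and $0\le W\le A/(8\rho)$. Put
$$W_\partial=\tfrac\rho2\big(2\sqrt{\nu/\rho}-\min\{z,\pi-z\}\big)_+^2,\qquad w=2\nu-W-W_\partial .$$
Then $w$ vanishes at the ends, and $L(x+w)-g_0\in\{0,\rho\}$. If $A\le32\rho\nu$, then $|w|\le2\nu$, so $D_k(T)\le2\nu$ for every $T$.

Now let $A>32\rho\nu$, and suppose $x+w\in\mathcal C_k(T)$ with $|w|\le2\nu$. Then $Lw\le\rho-\gamma\mathbf 1_I$. Test this inequality with $\psi=(R-|z-\pi/2|)_+$, for which
$$\int\psi=R^2,\qquad\int\psi\,(\rho-\gamma\mathbf 1_I)=-\frac A{4\rho},$$
and $\psi''$ is a measure of total variation $4$. Integration in time gives
$$-4\nu R^2\le(T-t_s)\Big(8\nu-\frac A{4\rho}\Big).$$
This is impossible under (13). Since the infimum defining $D_k(T)$ is attained, $D_k(T)>2\nu$. Lemma 5, Lemma 6(a) and Theorem 2 complete the proof. ∎

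For comparison, the example in [1] obtains modal mismatch bounds by integrating a pointwise bound against $|\varphi_i|$, where $\varphi_i=\sqrt{2/\pi}\sin iz$. Here this gives $2\rho\sqrt{2/\pi}$ in every mode, while the modal mismatch is at most $\gamma\ell\sqrt{2/\pi}$. If $\gamma\ell\le2\rho$, the hypothesis of [1, Th. 3] therefore fails for every Galerkin order, even with exact learning and exact measurements.

For instance, this happens for $\rho=1/4$, $\gamma=1$ and $\ell=0.3$. By Proposition 4, the class is nevertheless excludable exactly when $\nu<27/3200$. For $\nu=10^{-3}$, the estimators with large gain exclude it within $0.025$ time units.

## VII. Conclusions

We have analyzed dead-zone FDI estimators for semilinear parabolic PDEs with dissipative boundary conditions, pointwise uncertainty bands and noisy distributed measurements. Under the separation hypothesis, the inequality $J_k(T)>2\nu$ characterizes guaranteed exclusion, and the estimators attain the optimal isolation time in the high-gain limit. Without that hypothesis, their worst-case loss in noise level is exactly the factor $3/2$ for nonincreasing bands. For point sensors we have obtained sufficient conditions only, and a comparable characterization for sparse sensors is left open.
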